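# Meeting Impression and Spend Targets at the Optimal Rate in First Price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser wants to win $d=fn$ of $n$ first-price auctions at an average price $t$, against competing bids of unknown distribution. Morishita et al. (2020) gave agents whose winning rate converges to the target, but their theorems do not bound the spend. We give an agent that sees only its own wins and losses, always wins exactly $d$ impressions, and never underspends. Its expected spend exceeds the ideal line of that paper by $O(\sqrt{d/(1-f)})$. This holds for every distribution on the price range, with no regularity assumption and no logarithmic factor. It is optimal in the worst case even for an agent that knows the distribution. We also determine the best trade-off between expected overspending and the probability of large overspending. For this trade-off, observing the competing bids makes a difference.

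## Introduction

Display advertising campaigns are commonly specified by a number of impressions and an amount of money. A bidding agent must reach both figures through a long sequence of auctions, many of which now follow the first-price (FP) rule. The agent does not know its competitors' behavior in advance, and it often learns only whether each bid has won.

We use the model of Morishita et al. (2020), who carried the second-price problem of Ghosh et al. (2009) over to FP auctions. There are $n$ auctions. The targets are $d\in\{1,\dots,n-1\}$ impressions and a spend of $t$ per impression. We rescale the known price range to $[0,1]$ and take $t\in[0,1]$. The highest competing bids $E_1,\dots,E_n$ are i.i.d. with an arbitrary CDF $\mathcal P$ on $[0,1]$. A bid $B_j\le1$ wins, and is paid, if $B_j\ge E_j$. A negative bid means skipping the auction. Write
$$f=d/n,\qquad V=nf(1-f),\qquad z=\mathcal P^{-1}(f)=\inf\{x:\mathcal P(x)\ge f\}.$$
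Let $N$ be the agent's number of wins and $S$ its total spend. We call the agent *exact* if $N=d$ with probability one. Impressions take priority over spend, so the *ideal spend* is $d\max\{t,z\}$. This is the ideal line in the experiments of Morishita et al., without their adjustment for exploration. Throughout, $C$ and $c$ are positive universal constants that may change from line to line.

Morishita et al. prove that the winning rate after exploration converges in probability. The failure probability is exponentially small in the sample size when competing bids are observed (their Theorem 3). It is inversely proportional to the sample size when only wins and losses are observed (their Theorems 7 and 9). Noisy binary search locates the target rate with exponentially small failure probability in the second case too (Karp and Kleinberg 2007; Gretta and Price 2024). However, an accurate winning rate does not control the spend. Where $\mathcal P$ is nearly flat, bids far above $z$ win at almost exactly the target rate.

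The closest guarantees on money come from pricing with limited supply, where the saving $1-B_j$ plays the role of a selling price. For arbitrary distributions, Babaioff et al. (2015) obtain regret $O((d\log n)^{2/3})$ against the best fixed price, and the exponent $2/3$ is necessary for that benchmark (see also Kleinberg and Leighton 2003). Badanidiyuru, Kleinberg, and Slivkins (2018) treat procurement and the best dynamic policy. Square-root rates, up to logarithms, are known under regularity or smoothness assumptions (Babaioff et al. 2015; Wang, Deng, and Ye 2014). Those benchmarks can be more demanding than the ideal spend. For the ideal spend itself, we know of no earlier square-root bound that uses only wins and losses and holds for all distributions.

Our main result, Theorem 4, gives such a bound. Choose $V^{-1/2}\le\epsilon\le y\le1$. Our *Average-Then-Bid* agent observes only wins and losses, always has $N=d$ and $S\ge td$, and satisfies, for every $\mathcal P$,
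$$\mathrm E[S/d]\le\max\{t,z\}+C\epsilon,\qquad \Pr\big(S/d>\max\{t,z+20y\}\big)\le Ce^{-cV\epsilon y}.$$
In particular, if $t\ge z+20y$, both targets are met exactly outside an event of exponentially small probability. Exactness alone is easy, since a bid of 1 always wins. The content of the theorem is how little it costs.

These rates are optimal. The expected excess $V^{-1/2}$ and the exponent $Vy^2$, obtained at the two extreme choices of $\epsilon$, cannot be improved even when $\mathcal P$ is known (Theorem 3). Between the extremes, the exponent $V\epsilon y$ is the best possible from wins and losses (Theorem 5). When competing bids are observed and $f$ is bounded away from 1, a single agent attains both extremes (Theorem 2).

A trade-off of the same product form was found for multi-armed bandits by Simchi-Levi, Zheng, and Zhu (2023), building on Fan and Glynn (2021). Our proof of Theorem 5 adapts their change-of-measure approach. Zhang, Zhang, and Mo (2026) give a related separation between feedback models in online convex optimization.

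## Fully Observable Situation

In this section $E_j$ is revealed after auction $j$. We begin with a reduction that serves in both situations.

A *rule* proposes a price $p_j\le1$ as a function of earlier outcomes and payments and, when they are visible, earlier competing bids. Algorithm 1 turns a rule into an agent.

**Algorithm 1** Complete(rule, $d,t,n$)

```
g ← d; budget ← td
for j = 1, ..., n do
    if g = 0 then skip
    else if g = n − j + 1 then bid 1
    else bid max{p_j, budget − g + 1}
    if the bid wins then g ← g − 1; budget ← budget − bid
end for
```

We analyze a rule through its *free run*, which bids $p_j$ in all $n$ auctions against the same $E_1,\dots,E_n$. In the free run, let $W_j$ indicate a win in auction $j$. Let $N_j$ and $S_j$ be the wins and the spend through auction $j$, and put $X_j=S_j-zN_j$. Set $M=2/(1-f)$, so that
$$M-z\ge M(1-z)=\frac{2(1-z)}{1-f}.\tag{1}$$
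Let $\tau$ be the first time the free run has $d$ wins or $n-d$ losses. Note that $\tau\le n-1$. Define
$$R=X_\tau+(M-z)(f\tau-N_\tau)^+ .$$

**Lemma 1.** *For every sequence of competing bids, Algorithm 1 has $N=d$ and*
$$td\le S\le\max\{td,\;dz+R\}.$$

*Proof.* Initially $budget\le g$. While this holds, each bid lies between $budget-g+1$ and 1, so a win preserves it. A bid of 1 always wins, so $g$ never exceeds the number of auctions left. Thus the algorithm ends with $g=0$ and $budget\le0$, which gives $N=d$ and $S\ge td$.

Suppose that the third branch ever wins with a bid above $p_j$. Then $budget=g$ afterwards, all remaining impressions cost 1, and $S=td$.

Otherwise every raised bid loses, so the proposal would have lost too. The agent then has the outcomes and payments of the free run through time $\tau$. If $N_\tau=d$, then $S-dz=X_\tau=R$. If not, the last $n-\tau$ impressions cost 1 each, and $f\tau-N_\tau=(1-f)(n-\tau)$. By (1), $S-dz=X_\tau+(1-z)(n-\tau)\le R$. □

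The next lemma bounds the cost of wins that do not run far ahead of schedule.

**Lemma 2.** *Let $h_1\ge\dots\ge h_n\ge0$ and $L\ge0$. If $\omega_j\in\{0,1\}$ and $\sum_{i\le j}\omega_i\le fj+L$ for all $j$, then*
$$\sum_j h_j\omega_j\le(L+1)h_1+f\sum_jh_j.$$

*Proof.* The first $\lceil L\rceil$ nonzero $\omega_j$ contribute at most $(L+1)h_1$. After they are replaced by zeros, the $j$-th partial sum is at most $fj$. Summation by parts bounds the remaining contribution by $f\sum_jh_j$. □

Our rule for this section is *Maximize-Then-Bid* (MTB). Let $\widehat{\mathcal P}_j$ be the empirical CDF of $E_1,\dots,E_j$, with $\widehat{\mathcal P}_0=0$. Put $F=\min\{\mathcal P,f\}$ and $\widehat F_j=\min\{\widehat{\mathcal P}_j,f\}$. The objective in Algorithm 2 is a buyer's version of the capped revenue of Babaioff et al. (2015).

**Algorithm 2** Maximize-Then-Bid, proposal for auction $j$

```
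q_j ← the smallest maximizer of (M − x) F̂_{j−1}(x) over x in [0,1]
if N_{j−1} ≥ fj then p_j ← −1 else p_j ← q_j
```

We use the following concentration inequality (Freedman 1975).

**Theorem 1** (Freedman's inequality)**.** *Let $\zeta_1,\dots,\zeta_n$ be martingale differences with $|\zeta_k|\le\beta$ whose conditional variances sum to at most $\sigma^2$. For every $\lambda>0$,*
$$\Pr\Big(\max_j\Big|\sum_{k\le j}\zeta_k\Big|\ge\lambda\Big)\le2\exp\Big(-\frac{\lambda^2}{2\sigma^2+2\beta\lambda/3}\Big).$$

Integrating this tail shows that the maximum has $L^m$ norm at most $C(\sigma\sqrt m+\beta m)$ for $m\ge2$.

From now on we write $E_j=\mathcal P^{-1}(\xi_j)$ with independent $\xi_j$ uniform on $(0,1)$. A bid $x$ then wins exactly when $\xi_j\le\mathcal P(x)$.

**Lemma 3.** *There are random variables $1=e_1\ge\dots\ge e_n\ge0$ such that $\sup_x|\widehat F_{j-1}(x)-F(x)|\le fe_j$ and, for all $m\ge2$,*
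$$\Big\|\frac1n\sum_je_j\Big\|_m\le C\sqrt{m/V}.$$

*Proof.* Let $G_k$ be the empirical CDF of $\xi_1,\dots,\xi_k$, so that $\widehat{\mathcal P}_k=G_k\circ\mathcal P$. Define
$$Y_k(v)=\frac{G_k(v)-v}{1-v},\qquad \Delta_k=\frac1f\sup_{0\le v\le f}|Y_k(v)|.$$
Then $|\widehat F_k(x)-F(x)|\le f\min\{1,\Delta_k\}$. This is immediate when $\mathcal P(x)\le f$. When $\mathcal P(x)>f$, it follows from $\min\{G_k(f),f\}\le\widehat F_k(x)\le f$. We therefore set $e_{j+1}=\min\{1,\max_{j\le k\le n}\Delta_k\}$.

The process $Y_k(v)$ is the average of the $k$ i.i.d. processes $1-\mathbf 1[\xi_i>v]/(1-v)$, each a martingale in $v$. Hence $Y_k$ is a martingale in $v$, and $\Delta_k$ is a reverse submartingale in $k$. Put $V_j=jf(1-f)$. Two applications of Doob's $L^m$ inequality, followed by Theorem 1, give
$$\Big\|\max_{j\le k\le n}\Delta_k\Big\|_m\le\frac4f\|Y_j(f)\|_m\le C\Big(\sqrt{m/V_j}+m/V_j\Big).$$
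Since $e_{j+1}\le1$, it follows that $\|e_{j+1}\|_m\le C\sqrt{m/V_j}$. Summing over $j$ with the triangle inequality proves the claim. □

**Theorem 2.** *For every $\mathcal P$, Algorithm 1 with the MTB rule has $N=d$, $S\ge td$, and*
$$\mathrm E[S/d]\le\max\{t,z\}+\frac{C}{(1-f)\sqrt V}.$$
*Moreover, for every $y>0$,*
$$\Pr\big(S/d>\max\{t,z+y\}\big)\le Ce^{-c(1-f)^2Vy^2}.$$

*Proof.* Since $F(z)=f$, the choice of $q_j$ and Lemma 3 give
$$(M-q_j)F(q_j)\ge(M-z)f-2Mfe_j.\tag{2}$$
As $F\le f$, this implies $q_j-z\le2Me_j$. Skipping ensures $N_j\le fj+1$. By Lemma 2, $X_i\le4M+2Mf\sum_je_j$ for every $i$.

Let $i\in\{0,\dots,\tau\}$ be the last index with $N_i\ge fi$. No auction in $(i,\tau]$ is skipped, and $(f\tau-N_\tau)^+\le\sum_{i<j\le\tau}(f-W_j)$. Hence
$$R\le X_i+\sum_{i<j\le\tau}\big[(M-z)f-(M-q_j)W_j\big].$$
Consider the martingale
$$\Gamma_k=\sum_{j\le k}(M-q_j)\big(F(q_j)-\mathbf 1[\xi_j\le F(q_j)]\big).$$
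In an auction that is not skipped, $W_j\ge\mathbf 1[\xi_j\le F(q_j)]$. Thus (2) yields
$$R\le4M+4Mf\sum_je_j+2\max_k|\Gamma_k|.$$

Let $Y=\min\{1,R^+/d\}$. Theorem 1 applies to $\Gamma$ with $\beta=M$ and $\sigma^2=M^2d$. With Lemma 3 and $V\le d$, it gives $\|Y\|_m\le CM\sqrt{m/V}$ for $2\le m\le V$. For $m>V$ the same bound follows from $Y\le1$.

By Lemma 1 and $S\le d$, we have $S/d\le\max\{t,z+Y\}$. The case $m=2$ gives the expectation bound. Markov's inequality with $m=Vy^2/(eCM)^2$ gives the tail bound, which is trivial if this $m$ is less than 2. □

For lower bounds we use two standard facts on the Kullback–Leibler divergence.

**Lemma 4.** *The divergence between Bernoulli laws satisfies $\mathrm{kl}(q,p)\le(q-p)^2/(p(1-p))$. For probability measures $\mu,\nu$ and an event $A$ with $\nu(A)\ge1/2$, we have $\mu(A)\ge\frac14e^{-2\mathrm{KL}(\nu\|\mu)}$.*

*Proof.* The first claim follows from $\log x\le x-1$. For the second, data processing gives $\mathrm{KL}(\nu\|\mu)\ge\nu(A)\log(1/\mu(A))-\log2$. □

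For small $\eta>0$, let $\mathcal P_\eta$ be the piecewise linear CDF through
$$(0,0),\quad(\eta,f),\quad(1/2,f+\eta),\quad(1,1).$$
It is continuous, has support $[0,1]$, and has $z=\eta$.

**Theorem 3.** *Let $V^{-1/2}\le y\le1/50$, and let $\eta$ be sufficiently small. Under $\mathcal P_\eta$, every agent, even a randomized one that knows $\mathcal P_\eta$, satisfies*
$$\Pr\big(N<d\ \text{ or }\ S/d>z+y\big)\ge\tfrac14e^{-80Vy^2}.$$
*If $V\ge2500$, every exact agent has $\mathrm E[S/d]\ge z+c/\sqrt V$.*

*Proof.* Take $\eta<y/2$ and $h=\lfloor3yd\rfloor$. Call a bid *low* if it is at most $1/2$, including skips. Record $\mathbf 1[E_j\le1/2]$ at each low bid, and extend the record with independent coins. Each bid precedes the observation of $E_j$, so this produces an i.i.d. Bernoulli$(f+\eta)$ sequence.

Suppose $N\ge d$ and $S/d\le z+y$. At most $h$ wins cost more than $1/2$. Low bids therefore win at least $d-h$ times and lose at most $n-d$ times. So the first $n-h$ recorded coins contain at least $d-h$ ones. The probability in the theorem is thus at least
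$$\Pr\big(\mathrm{Bin}(n-h,f+\eta)<d-h\big).$$

Let $f'=f-6yf(1-f)$. A $\mathrm{Bin}(n-h,f')$ variable has variance at most $2V$. Its mean is below $d-h$ by
$$6yf(1-f)(n-h)-(1-f)h\ge2yV\ge2\sqrt V.$$
By Chebyshev's inequality, it is less than $d-h$ with probability at least $1/2$. By Lemma 4, its divergence from $\mathrm{Bin}(n-h,f+\eta)$ is at most $36Vy^2+o(1)$ as $\eta\to0$. The second part of Lemma 4 proves the first claim.

For the second claim, take $y=V^{-1/2}$, use $S\ge0$, and make $z=\eta$ small. □

With $t=0$, Theorem 3 shows that Theorem 2 is optimal when $f$ is bounded away from 1.

## Partially Observable Situation

Now the agent learns only whether it has won. Testing whether a bid's winning rate is within $n^{-1/2}$ of the target can take a constant fraction of the campaign, and the bid may be far too high throughout the test. We avoid such tests. Bidding below $z$ loses impressions but saves money, and our rule uses those savings to pay for the lost impressions.

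### Average-Then-Bid

The *Average-Then-Bid* (ATB) rule bids, roughly, its average cost per scheduled impression so far, charging $M$ for each impression by which it is behind. Besides $d$ and $n$, it takes two inputs with $V^{-1/2}\le\epsilon\le y\le1$:

- $\epsilon$: the scale of the expected excess per impression,
- $y$: the scale of the excess to be avoided with high probability.

Define the nonincreasing function
$$D(u)=\epsilon u^{-2/3}+y\Big(\frac{\epsilon}{yu}\Big)^{2/3}\mathbf 1[u\le\epsilon/y],\qquad u>0,$$
and put
$$u_j=\epsilon+j/n,\qquad A_j=du_j=\epsilon d+fj,\qquad D_j=D(u_j).$$

**Algorithm 3** Average-Then-Bid

```
x_1 ← 0
for j = 1, ..., n do
    propose p_j = min{x_j, 1} and observe the outcome W_j
    x_{j+1} ← x_j + [(M − x_j) f − (M − p_j) W_j] / A_j − (D_j − D_{j+1})
end for
```

The update is a Robbins–Monro step (Robbins and Monro 1951) with a downward drift. The link between such steps and running averages is classical (Lai and Robbins 1979). The drift is a horizon-dependent form of optimism, in the spirit of MOSS (Audibert and Bubeck 2009). Classical rates for Robbins–Monro steps require a positive slope of $\mathcal P$ at $z$. The following identity lets us do without one.

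**Lemma 5.** *Let $\Theta_j=\sum_{k=1}^jA_k(D_k-D_{k+1})\ge0$. For $0\le j\le n$, the free run satisfies*
$$X_j+(M-z)(fj-N_j)=A_j(x_{j+1}-z)+\Theta_j+\epsilon dz,\tag{3}$$
$$\Theta_j+A_jD_{j+1}=\epsilon dD_1+f\sum_{k=1}^jD_k\le7\epsilon d.\tag{4}$$

*Proof.* Since $A_j-f=A_{j-1}$, the update reads
$$A_jx_{j+1}-A_{j-1}x_j=p_jW_j+M(f-W_j)-A_j(D_j-D_{j+1}).$$
Summing gives $A_jx_{j+1}=S_j+M(fj-N_j)-\Theta_j$. Subtracting $zA_j$ gives (3).

The equality in (4) is summation by parts. Because $D$ is nonincreasing and $u_n\le2$, the middle expression is at most $d\int_0^2D(u)\,\mathrm du=(3\cdot2^{1/3}+3)\epsilon d\le7\epsilon d$. □

The left side of (3) accounts for both overpayment and missing impressions. To bound it, we need only an upper bound on $x_{j+1}$. The bids need not converge to $z$.

Let $U_j=\mathbf 1[\xi_j\le f]$ and define the martingale differences
$$\zeta_j=\mathbf 1[x_j\ge z]\,\frac{(M-x_j)(f-U_j)}{A_j}.$$
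We measure their effect by
$$K_i=\frac4{Vu_i}+\max_{i\le j\le n}\sum_{k=i}^{j-1}\zeta_k,\qquad Z=\max_{1\le i\le n}(K_i-D_i)^+.$$

**Lemma 6.** *For $1\le j\le n$, we have $x_j\le M$ and $x_j\le z+D_j+Z$.*

*Proof.* Dropping the nonpositive terms from the update gives
$$x_{j+1}\le(1-f/A_j)x_j+Mf/A_j.$$
Since $f\le A_j$, induction gives $x_j\le M$. If $x_j<z$, the same inequality gives
$$x_{j+1}\le z+Mf/A_j\le z+4/(Vu_{j+1}),$$
because $M/A_j=2/(Vu_j)$ and $u_{j+1}\le2u_j$.

If $x_j\ge z$, then $p_j\ge z$, so $W_j\ge U_j$. Also $M-p_j\ge M-x_j\ge0$. Therefore
$$x_{j+1}-D_{j+1}\le x_j-D_j+\zeta_j.\tag{5}$$

Now fix $j$ with $x_j\ge z$, and let $i$ be the smallest index such that $x_i,\dots,x_j\ge z$. Either $x_{i-1}<z$, or $i=1$ and $x_i=0$. In both cases $x_i\le z+4/(Vu_i)$. Summing (5) from $i$ to $j-1$ gives $x_j-D_j\le z+K_i-D_i\le z+Z$. □

**Lemma 7.** *The ATB rule always satisfies $R\le d(18\epsilon+2Z)$.*

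*Proof.* **Case 1: $N_\tau<f\tau$.** Then $R$ is the left side of (3) at $j=\tau$. Lemma 6, (4), and $A_\tau\le2d$ give
$$R\le A_\tau(D_{\tau+1}+Z)+\Theta_\tau+\epsilon d\le d(8\epsilon+2Z).$$

**Case 2: $N_\tau\ge f\tau$.** Then $R=X_\tau$. Put
$$\omega_j=W_j\mathbf 1[x_j>z],\qquad X^*=\sum_{j\le n}(p_j-z)\omega_j.$$
Every $X_j$ is at most $X^*$. If $\omega_j=1$, the right side of (3) at time $j-1$ is nonnegative, so
$$(M-z)\big(N_{j-1}-f(j-1)\big)\le X_{j-1}\le X^*.$$
Thus $\sum_{i\le j}\omega_i\le fj+1+X^*/(M-z)$ whenever $\omega_j=1$, and hence for all $j$.

By Lemma 6, $p_j-z\le h_j:=\min\{1-z,D_j+Z\}$. Lemma 2, together with (1) and (4), yields
$$X^*\le(1-z)\Big(2+\frac{X^*}{M-z}\Big)+7\epsilon d+dZ\le2+\frac{X^*}2+7\epsilon d+dZ.$$
So $R\le4+14\epsilon d+2dZ$. Finally, $\epsilon d\ge d/\sqrt V\ge1$. □

It remains to show that the drift absorbs the noise.

**Lemma 8.** *We have $\mathrm E[Z]\le C\epsilon$ and $\Pr(Z>y)\le Ce^{-cV\epsilon y}$.*

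*Proof.* Let $r$ range over those of $2,1,\frac12,\frac14,\dots$ for which
$$J_r=\{1\le i\le n:r/2<u_i\le r\}$$
is nonempty. These sets partition $\{1,\dots,n\}$, and each such $r$ exceeds $\epsilon$. With $K(r)=\max_{i\in J_r}K_i$, we have
$$Z\le\max_r\big(K(r)-D(r)\big)^+.$$

Fix $r$ and let $i_0=\min J_r$. By Lemma 6, $0\le M-x_k\le M$ whenever $\zeta_k\ne0$. So for $k\ge i_0$ we have $|\zeta_k|\le4/(Vr)$. Since $nu_{i_0}\ge1$, the conditional variances sum to at most
$$\sum_{k\ge i_0}\frac{4f(1-f)}{V^2u_k^2}=\frac4V\sum_{k\ge i_0}\frac1{nu_k^2}\le\frac4V\Big(\frac1{nu_{i_0}^2}+\frac1{u_{i_0}}\Big)\le\frac{16}{Vr}.$$
Moreover, $K(r)\le8/(Vr)+2\max_j|\sum_{k=i_0}^j\zeta_k|$. For $\lambda\ge16/(Vr)$, Theorem 1 at level $\lambda/4$ gives
$$\Pr(K(r)\ge\lambda)\le2\exp\big(-c_0Vr\min\{\lambda,\lambda^2\}\big),\qquad c_0=1/600.\tag{6}$$
For smaller $\lambda>0$, the right side exceeds 1, so (6) still holds.

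*Expectation.* Let $\lambda_r=\epsilon r^{-2/3}$. Then $\lambda_r\le\min\{1,D(r)\}$ and $Vr\lambda_r^2\ge r^{-1/3}$. For $v\ge1$ we have $\min\{\lambda_rv,\lambda_r^2v^2\}\ge\lambda_r^2v$. Integrating (6) gives
$$\mathrm E\big[(K(r)-D(r))^+\big]\le2\lambda_r\int_1^\infty e^{-c_0r^{-1/3}v}\,\mathrm dv=\frac{2\epsilon}{c_0}\,r^{-1/3}e^{-c_0r^{-1/3}}.$$
The sum over dyadic $r\le2$ is at most $C\epsilon$.

*Tail.* Put $s=V\epsilon y\ge1$ and $\rho=ry/\epsilon$. If $Z>y$, then $K(r)>y+D(r)$ for some $r$.

- If $\rho>1$, apply (6) with $\lambda=y$. The probability is at most $2e^{-c_0s\rho}$.
- If $\rho\le1$, apply (6) with $\lambda=y\rho^{-2/3}\le D(r)$. Here $\lambda\le1$ because $\rho>y$. The probability is at most $2e^{-c_0s\rho^{-1/3}}$.

For $v\ge1$, we have $e^{-c_0sv}\le e^{-c_0s}e^{-c_0(v-1)}$. The values of $\rho$ lie in a geometric progression of ratio 2, so these probabilities sum to at most $Ce^{-c_0s}$. □

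We can now state the main result.

**Theorem 4.** *Let $V^{-1/2}\le\epsilon\le y\le1$. For every $t\in[0,1]$ and every distribution $\mathcal P$ on $[0,1]$, Algorithm 1 with the ATB rule always has $N=d$ and $S\ge td$, and*
$$\mathrm E[S/d]\le\max\{t,z\}+C\epsilon,\qquad\Pr\big(S/d>\max\{t,z+20y\}\big)\le Ce^{-cV\epsilon y}.$$

*Proof.* Lemmas 1 and 7 give $N=d$ and $t\le S/d\le\max\{t,z+18\epsilon+2Z\}$. Apply Lemma 8 and $\epsilon\le y$. □

**Corollary 1.** *There is an exact agent, observing only wins and losses, that has $S\ge td$ and, for every $\mathcal P$,*
$$\mathrm E[S]\le d\max\{t,z\}+C\sqrt{\frac d{1-f}}.$$
*For each $\delta\in(0,1/2]$, there is also an exact agent with the same observations that has, with probability at least $1-\delta$,*
$$td\le S\le\max\Big\{td,\ dz+C\sqrt{\frac{d\log(1/\delta)}{1-f}}\Big\}.$$

*Proof.* Take $\epsilon=y=V^{-1/2}$ for the first claim and $\epsilon=y=C\sqrt{\log(1/\delta)/V}$ for the second. Note that $d/\sqrt V=\sqrt{d/(1-f)}$. If the chosen value exceeds 1, Algorithm 1 with any rule suffices, because $S\le d$. □

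By Theorem 3, the dependence on $d$, $f$ and $\delta$ is optimal whenever the stated excess is at most a small constant times $d$. We add three remarks.

First, if $v\mapsto v\mathcal P^{-1}(v)$ is convex, Jensen's inequality gives $\mathrm E[S]\ge dz$ for every exact agent. In that case Corollary 1 also bounds the loss against the best exact agent that knows $\mathcal P$ and spends at least $td$.

Second, independence is not needed. Theorem 4 holds against adaptive competitors, for any $z\in[0,1]$ such that $\Pr(E_j\le z\mid\text{past})\ge f$ for all $j$. Thin the indicator $\mathbf 1[E_j\le z]$ to obtain $U_j\in\{0,1\}$ with conditional mean $f$. The proofs use no other property of $U_j$.

Third, Algorithm 1 spends any surplus on the last impressions. If $t>20y$ and cheap impressions are unwanted, one can run the agent on the price range $[t-20y,1]$, treating lower competing bids as equal to $t-20y$. Theorem 4 still holds, and every impression costs at least $t-20y$.

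### The Cost of Partial Observation

Unlike MTB, the ATB rule gives up some expected performance to obtain a lighter tail. Every agent that sees only wins and losses must do the same. We state this for $t=0$.

**Theorem 5.** *Let $0<\epsilon\le y\le1/50$. Suppose that a possibly randomized agent observes only wins and losses. Suppose also that, for every continuous distribution with support $[0,1]$, it is exact and has $\mathrm E[S/d]\le z+\epsilon$. Then, for some such distribution,*
$$\Pr(S/d>z+y)\ge\tfrac14e^{-700V\epsilon y}.$$

*Proof.* We compare $\mathcal P_\eta$ with a distribution under which low bids win slightly less often. Below, $o(1)$ refers to $\eta\to0$ with everything else fixed.

Put $\alpha=5y\le1/10$ and $\kappa=8\alpha(1-f)<1$. Let $\phi$ equal 1 on $(-\infty,\alpha]$, equal 0 on $[\alpha+\eta,\infty)$, and be linear in between. Then
$$\mathcal Q=(1-\kappa\phi)\mathcal P_\eta$$
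is a continuous CDF with support $[0,1]$, and its $f$-quantile is at most $\alpha+\eta$.

Under $\mathcal Q$, let $T=\mathrm E\sum_j\phi(B_j)$. Let $H$ and $L$ be the expected numbers of wins with bids above $1/2$ and at most $\alpha$, respectively. Then $L\le fT+o(1)$. We also have
$$\mathcal Q(x)-f\le\begin{cases}\eta-\kappa f\phi(x),&x\le1/2,\\(1-f)\mathcal Q(x),&x>1/2.\end{cases}$$
Exactness gives $\sum_j\mathrm E[\mathcal Q(B_j)-f]=0$. Hence $0\le n\eta-\kappa fT+(1-f)H$, that is, $H\ge8\alpha fT-o(1)$. Consequently,
$$d(\alpha+\eta+\epsilon)\ge\mathrm E[S]\ge\alpha(d-L)+H/4\ge\alpha d+\alpha fT-o(1).$$
It follows that
$$fT\le\epsilon d/\alpha+o(1).\tag{7}$$
In particular, $L\le d/4$ for small $\eta$. By Markov's inequality, with probability at least $1/2$ under $\mathcal Q$, at least $d/2$ wins cost more than $\alpha$. On this event $S\ge\alpha d/2$.

The event $\{S\ge\alpha d/2\}$ is determined by the record of bids and outcomes. By the chain rule, Lemma 4 and (7), the divergence between the laws of this record under $\mathcal Q$ and $\mathcal P_\eta$ is
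$$\sum_j\mathrm E\big[\mathrm{kl}(\mathcal Q(B_j),\mathcal P_\eta(B_j))\big]\le\kappa^2\frac{f+\eta}{1-f-\eta}\,T\le320V\epsilon y+o(1).$$
For small $\eta$, Lemma 4 shows that this event has probability at least $\frac14e^{-700V\epsilon y}$ under $\mathcal P_\eta$. Under that distribution $z=\eta$, so $\alpha/2>z+y$. □

## Conclusion

We have replaced convergence of the winning rate by exact delivery with an optimal bound on the spend, for every distribution and from wins and losses alone. Morishita et al. observed empirically that partial information performs about as well as full information. Our results prove a worst-case form of this observation, up to constants, for the expected excess and for any one prescribed confidence level. They also show its limit. For fixed $f$ and an expected excess of order $\sqrt n$, the best worst-case probability of overspending by a small constant per impression is $e^{-\Theta(n)}$ with full observation and $e^{-\Theta(\sqrt n)}$ with partial observation.

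Our benchmark is the ideal spend $d\max\{t,z\}$. For irregular distributions a mixture of bids can be cheaper, and we do not claim to match it. We have not optimized the constants or the dependence on $1-f$ in Theorem 2, and we have not run experiments.
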